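# Structural Routability of $n$-Pairs Networks: A Local Sufficient Condition, and an Exact One for Two Hops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed network with $n$ source-sink pairs is *structurally routable* if, for all independent sources and all channel capacities, whatever can be delivered by coding can also be delivered by a multicommodity flow. Nair proved that downward dominated networks have this property, and asked for a more general or a tight condition. This paper gives a strictly more general sufficient condition for possibly cyclic networks, in which the pairs may be ordered differently at different channels. It then gives a tight condition for two-hop networks with finite-capacity links, for any $n$ and with any number of pairs sharing a transmitter or receiver. Such a network is structurally routable if and only if it contains no generalised butterfly, and this can be tested in polynomial time. The same criterion is exact when every pair has a single path, but not for three-hop networks.

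## 1 Introduction

In an $n$-pairs network, each of $n$ independent signals has to reach its own sink over capacity-limited channels. Coding at the nodes can support rates that no multicommodity flow supports [1], and this is now known to happen even in undirected networks [14]. It is therefore useful to know the topologies on which coding never helps.

Directed lines and cycles are early examples [4, 7]. Yan, Yang and Zhang [13] treated a special class of three-layer networks. In index coding, where there is one bottleneck, coding is useless exactly when the side-information digraph is acyclic [2]. Nair [9] gave a condition for general directed networks, called *downward dominance*. It requires one ordering of the pairs that suits a whole family of cuts, and it guarantees routability for all capacities. He left open the problem of finding a more general or a tight condition.

Later, Meng et al. [8] introduced *information-distributive* acyclic networks. Their condition also uses one ordering of the pairs, refers to minimum cuts for given capacities, and is not necessary. For two pairs at unit rates, the structures that require coding are the butterfly and the grail [12]. For general rates, edge-cut bounds are not tight, and two pairs are already as hard as $n$ [6]. The topologies on which edge cuts decide the existence of a flow are studied in [3].

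This paper has two main results.

- **Theorem 1** contains the routability theorem of [9], in the same model. Its new ingredient is a separate ordering of the pairs at each channel. It covers networks whose routability cannot be proved by edge-cut bounds.
- **Theorem 2** gives a necessary and sufficient condition, for every $n$, on two-hop networks with finite-capacity links. The pattern of demands is arbitrary, and each relay may or may not have a capacity limit. The only obstructions are generalised butterflies.

Theorem 2 is the harder result, since the pairs using a relay may admit no suitable ordering at all. Its proof evaluates the given code on many independent copies of the sources, arranged so that the copies can be ordered. Copies of random variables were used for information inequalities by Zhang and Yeung [15], and concatenated copies of a network were used for cut bounds by Shomorony and Avestimehr [11]. Dividing a channel's entropy among pairs by the chain rule follows [8, 9].

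No tight condition for arbitrary networks is claimed. Sect. 6 shows that the criterion of Theorem 2 fails with three hops.

### 1.1 Notation and Basic Terminology

- $[i:j]$ denotes $\{i,\dots,j\}$, and $F_{\mathbf J}$ denotes the tuple $(F_j)_{j\in\mathbf J}$.
- $\mathrm H$ and $\mathrm I$ denote entropy and mutual information.
- Paths and cycles are directed and do not repeat vertices.
- A *component* of a digraph is a strongly connected component. Components are listed in a fixed order in which no arc leads from a later component to an earlier one.
- If $Z_1,\dots,Z_p$ are conditionally independent given $(X,W)$, then subadditivity of entropy gives
$$\mathrm I[X;Z_1,\dots,Z_p\mid W]\le\sum_j\mathrm I[X;Z_j\mid W].\tag{1}$$

## 2 Problem Formulation

The model is that of [9]. A *structure* $\Sigma$ consists of a finite digraph, a partition of its arcs into *finite* arcs $\mathbf A_{\rm f}$ and *infinite* arcs, and pairs $(\sigma_i,\tau_i)$, $i\in[1:n]$, of distinct sources and sinks. A source has no in-coming arc and one out-going arc, which is infinite. A sink has one in-coming arc and no out-going arc. The other vertices are *interior*.

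An *$i$-path* is a path from $\sigma_i$ to $\tau_i$, and every pair has one. Pair $i$ *uses* the arcs that lie on $i$-paths. Each finite arc $\alpha$ has a capacity $c_\alpha>0$. The source signals $X_i$ are independent discrete processes with rates
$$R_i=\liminf_{t\to\infty}\frac{\mathrm H[X_i(0:t)]}{t+1}\in(0,\infty).$$

**Definition 1 (Achievability).** A *solution* for $(X,c)$ assigns a discrete process $S_\alpha$ to each arc so that:

1. the arc leaving $\sigma_i$ carries $X_i$;
2. for every set $\mathbf U$ of interior vertices, the signals on arcs with tails in $\mathbf U$ are causal functions of the signals entering $\mathbf U$ from outside;
3. for some block length $m$ and all $k\ge1$, the arc entering $\tau_i$ carries $X_i((k-1)m:km-1)$ at time $km-1$;
4. $\limsup_t \mathrm H[S_\alpha(0:t)]/(t+1)\le c_\alpha$ on every finite arc.

If a solution exists, $(X,c)$ is *achievable*. ◇

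**Definition 2 (Structural Routability).** A *feasible flow* for a set of pairs puts nonnegative weights on their paths, with total $R_i$ on the $i$-paths and total at most $c_\alpha$ through each finite arc $\alpha$. The structure is *routable* if every achievable $(X,c)$ admits a feasible flow for all $n$ pairs. ◇

**Remark:** In the other direction, a flow with strict capacity inequalities gives achievability for stationary sources on any structure [9, Thm. 2].

## 3 Preliminary Notions

Given a solution, fix a *block end* $t=km-1$. From now on, $X_i$ and $S_\alpha$ denote the segments of the signals up to time $t$. They have finite entropy, and each $S_\alpha$ is a function of the sources that can reach $\alpha$.

A *length function* $\ell$ assigns nonnegative integers to the arcs, with zero on infinite arcs. Let $d_i$ be the length of a shortest $i$-path.

**Lemma 1 (Length Criterion).** Let $\mathbf K\subseteq[1:n]$. Suppose that a solution satisfies
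$$\sum_{i\in\mathbf K}d_i\,\mathrm H[X_i]\le\sum_{\alpha\in\mathbf A_{\rm f}}\ell_\alpha\,\mathrm H[S_\alpha]\tag{2}$$
for every length function and block end. Then the pairs in $\mathbf K$ have a feasible flow.

*Proof.* Dividing by $t+1$ and letting $t\to\infty$ gives $\sum_{i\in\mathbf K}d_iR_i\le\sum_\alpha\ell_\alpha c_\alpha$ for every $\ell$. By linear programming duality, these inequalities are equivalent to the existence of a feasible flow [5, 10]. ∎

The following obstruction is the network form of a cycle of side information [2].

**Definition 3 (Butterfly).** A *(generalised) butterfly* consists of a set $\mathbf O$ of finite arcs, a finite arc $\alpha\notin\mathbf O$, and distinct pairs $h_1,\dots,h_r$ with $r\ge2$. After $\mathbf O$ is deleted, the following must hold for each $j$, with indices modulo $r$:

1. there is an $h_j$-path, and every $h_j$-path passes through $\alpha$;
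2. there is a path from $\sigma_{h_j}$ to $\tau_{h_{j+1}}$ that avoids $\alpha$. ◇

**Lemma 2.** A structure that contains a butterfly is not routable.

*Proof.* Let each source $h_j$ emit $L$ fresh uniform bits per time step, and let every other source emit one. Give capacity $n$ to the arcs of $\mathbf O$, capacity $(r-1)L+n$ to $\alpha$, and capacity $nL$ to the other finite arcs.

Route each one-bit source along one of its paths. Using the paths of Def. 3, bring the symbols of $h_1,\dots,h_r$ to the tail of $\alpha$. Send the $r-1$ sums $X_{h_j}\oplus X_{h_{j+1}}$, $j<r$, across $\alpha$ and on towards all $r$ sinks. Also send $X_{h_j}$ towards $\tau_{h_{j+1}}$ along the path that avoids $\alpha$.

The vertex before each of these sinks receives one source symbol and all the sums, so it can decode. No symbol depends on itself, so condition 2 of Def. 1 holds. Hence $(X,c)$ is achievable.

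Every $h_j$-path meets $\mathbf O\cup\{\alpha\}$. A feasible flow would therefore require $rL\le(r-1)L+n(|\mathbf O|+1)$, which fails for large $L$. ∎

## 4 Main Results

### 4.1 General Networks

A *minimal $i$-cut* is an inclusion-minimal set of finite arcs that meets every $i$-path.

**Definition 4 (Local Order).** Let $\mathbf K\subseteq[1:n]$. A finite arc is *shared* if at least two pairs in $\mathbf K$ use it. A shared arc $\alpha$ *screens $j$ from $i$* if

1. every path from $\sigma_j$ to $\tau_i$ passes through $\alpha$, and
2. no minimal $i$-cut contains both $\alpha$ and another shared arc reachable from $\sigma_j$.

The set $\mathbf K$ is *locally ordered* if, at each shared arc, its users in $\mathbf K$ can be listed so that the arc screens every later user from every earlier one. ◇

**Remark:** The lists at different arcs need not agree.

**Definition 5 (Detachable Pair).** Pair $i$ is *detachable* if every minimal $i$-cut $\mathbf O$ has the following properties, where $\mathbf J$ is the set of pairs $h\le i$ that use an arc of $\mathbf O$:

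1. no $h$-path with $h<i$ contains two arcs of $\mathbf O$;
2. in every solution for every $(X,c)$, at each block end, $X_{\mathbf J}$ is a function of $S_{\mathbf O}$ and $X_{[1:n]\setminus\mathbf J}$. ◇

**Lemma 3.** If $\Sigma$ is downward dominated in the sense of [9], then every pair $i\ge2$ is detachable.

*Proof.* The condition in [9] concerns *viable* vertex sets $\mathbf U$ in the subgraph formed by the $i$-paths, with $\sigma_i\in\mathbf U$ and $\tau_i\notin\mathbf U$. Such a set is viable, in particular, if the following hold within that subgraph:

- each arc leaving $\mathbf U$ is finite and lies on an $i$-path that does not re-enter $\mathbf U$;
- each vertex of $\mathbf U$ is reachable from $\sigma_i$ inside $\mathbf U$.

Given a minimal $i$-cut $\mathbf O$, let $\mathbf U$ be the set reachable from $\sigma_i$ in the subgraph without using $\mathbf O$. By minimality, the arcs leaving $\mathbf U$ are exactly $\mathbf O$, and each lies on an $i$-path meeting $\mathbf O$ only once. Thus $\mathbf U$ is viable.

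Downward dominance now gives property 1 directly. It also states that, for each $h\in\mathbf J$, the source arc of $h$ is structurally dominated by $\mathbf O$ together with the source arcs of all $j>h$ and of all $j<h$ outside $\mathbf J$. By [9, Thm. 1], which is based on [4], $X_h$ is then a function of the signals on those arcs. Taking $h$ in decreasing order gives property 2. ∎

**Theorem 1 (Local Order ⇒ Structural Routability).** Suppose that, for some numbering of the pairs and some $k\in[1:n]$, the set $[1:k]$ is locally ordered and every pair $i>k$ is detachable. Then $\Sigma$ is routable.

**Remark:** A single pair is always locally ordered. By Lemma 3, the case $k=1$ therefore contains the routability theorem of [9]. Sect. 6.2 shows that the extension is strict.

**Corollary 1.** If every pair has exactly one path, then $\Sigma$ is routable iff it contains no butterfly.

*Proof.* One direction is Lemma 2. For the other, fix a shared arc $\alpha$. On its users, draw $j\to i$ whenever $\sigma_j$ reaches $\tau_i$ avoiding $\alpha$. There are no loops, and a cycle would be a butterfly with $\mathbf O=\emptyset$. Any topological order therefore satisfies condition 1 of Def. 4. Condition 2 is void because minimal cuts are single arcs. Apply Theorem 1 with $k=n$. ∎

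### 4.2 Two-Hop Networks

**Definition 6 (Two-Hop Structure).** The interior of a *two-hop structure* consists of *transmitters*, *relays* and *receivers*, all disjoint. Transmitters and receivers are vertices. A relay is a single arc with its two ends, and may be finite or infinite.

Every other interior arc is a *link*. Links are finite, and lead from a transmitter to the tail of a relay or from the head of a relay to a receiver. Each source is attached to a transmitter, and each sink to a receiver, by an infinite arc.

A *demand* is a couple $(a,b)$ such that some pair has its source at transmitter $a$ and its sink at receiver $b$. A relay $\mu$ *joins* $a$ to $b$ if the links $a\mu$ and $\mu b$ both exist. ◇

**Remark:** Any number of sources or sinks may be attached to one vertex. A direct channel from a transmitter to a receiver is represented by a relay with one input and one output.

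**Definition 7 (Bypass Digraph).** For a finite relay $\mu$, the digraph $\Gamma_\mu$ has as vertices the transmitters that feed $\mu$, the receivers fed by $\mu$, and the relays other than $\mu$. Its arcs are the links between these vertices, together with a *return arc* $b\to a$ for each demand $(a,b)$ joined by $\mu$. ◇

Every cycle of $\Gamma_\mu$ has length divisible by three. A *triangle* $a\to\nu\to b\to a$ simply records that the demand $(a,b)$ has a second route.

**Theorem 2 (Exact Condition for Two Hops).** For a two-hop structure with any number of pairs, the following are equivalent:

1. $\Sigma$ is routable.
2. $\Sigma$ contains no butterfly.
3. For every finite relay $\mu$, every cycle of $\Gamma_\mu$ is a triangle.

**Remark:** Condition 3 can be tested in polynomial time. A longer cycle exists iff there is a path $v_0v_1v_2v_3$ such that $v_3$ reaches $v_0$ while avoiding $v_1$ and $v_2$.

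**Corollary 2.** A two-hop network is routable for every choice of demands iff, for each finite relay $\mu$, all paths of the form $a\to\nu\to b$ in $\Gamma_\mu$ have a common vertex. This holds, in particular, if no relay is finite or if there are at most two relays.

*Proof.* A cycle longer than a triangle contains two vertex-disjoint paths of this form. Conversely, two such paths become a 6-cycle when two suitable demands are added. The claim follows from Menger's theorem and Theorem 2. ∎

## 5 Proofs of Theorems 1 and 2

### 5.1 Proof of Theorem 1

Fix a solution. The first $k$ pairs are routed together, and the others are then added one at a time.

#### 5.1.1 The Locally Ordered Pairs

Let $i\le k$ use the finite arc $\alpha$. If $\alpha$ is not shared, put $g_i(\alpha)=\mathrm H[S_\alpha]$. Otherwise let $\mathbf L_i(\alpha)$ be the set of users listed after $i$ at $\alpha$, and put
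$$g_i(\alpha)=\mathrm I\big[X_i;S_\alpha\mid X_{[1:n]\setminus(\{i\}\cup\mathbf L_i(\alpha))}\big].$$
By the chain rule, $\sum_ig_i(\alpha)\le\mathrm H[S_\alpha]$.

Let $\mathbf O$ be a minimal $i$-cut and $\mathbf O'$ its set of shared arcs. Put $\mathbf L=\bigcup_{\alpha\in\mathbf O'}\mathbf L_i(\alpha)$ and $\mathbf W=[1:n]\setminus(\{i\}\cup\mathbf L)$.

By condition 1 of Def. 4, only sources in $\mathbf W$ can reach $\tau_i$ while avoiding $\mathbf O$. Apply condition 2 of Def. 1 to the interior vertices that reach $\tau_i$ while avoiding $\mathbf O$. This shows that $X_i$ is a function of $(S_{\mathbf O},X_{\mathbf W})$. Hence
$$\mathrm H[X_i]\le\mathrm I[X_i;S_{\mathbf O'}\mid X_{\mathbf W}]+\sum_{\alpha\in\mathbf O\setminus\mathbf O'}\mathrm H[S_\alpha].$$

By condition 2 of Def. 4, a source in $\mathbf L_i(\alpha)$ reaches no arc of $\mathbf O'$ other than $\alpha$. The sets $\mathbf L_i(\alpha)$, $\alpha\in\mathbf O'$, are therefore disjoint, and $S_\alpha$ is a function of $X_i$, $X_{\mathbf W}$ and $X_{\mathbf L_i(\alpha)}$. It follows that these signals are conditionally independent given $(X_i,X_{\mathbf W})$, and that $\mathrm I[X_i;S_\alpha\mid X_{\mathbf W}]=g_i(\alpha)$. By (1),
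$$\mathrm H[X_i]\le\sum_{\alpha\in\mathbf O}g_i(\alpha).$$

The max-flow min-cut theorem gives a flow of value $\mathrm H[X_i]$ on the $i$-paths, with load at most $g_i(\alpha)$ on each finite arc. Thus $d_i\mathrm H[X_i]\le\sum_\alpha\ell_\alpha g_i(\alpha)$ for every length function. Summing over $i\le k$ gives (2), and Lemma 1 supplies a feasible flow for $[1:k]$.

#### 5.1.2 The Detachable Pairs

This step is a shortened form of the induction in [9]. Let $i>k$, and suppose that $[1:i-1]$ has a feasible flow. If pair $i$ cannot be added, some minimal $i$-cut $\mathbf O$ has residual capacity less than $R_i$.

By property 1 of Def. 5, the existing load on $\mathbf O$ is at most $\sum_{h\in\mathbf J\setminus\{i\}}R_h$. By property 2, $\sum_{\alpha\in\mathbf O}\mathrm H[S_\alpha]\ge\sum_{h\in\mathbf J}\mathrm H[X_h]$ at every block end, so $\sum_{\alpha\in\mathbf O}c_\alpha\ge\sum_{h\in\mathbf J}R_h$. The residual capacity is therefore at least $R_i$, a contradiction. ∎

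### 5.2 Necessity in Theorem 2

Lemma 2 gives $1\Rightarrow2$. For $2\Rightarrow3$, suppose that $\Gamma_\mu$ has a cycle
$$a_1\to\nu_1\to b_2\to a_2\to\nu_2\to\cdots\to\nu_r\to b_1\to a_1,\qquad r\ge2.$$
Keep the links on this cycle and the links $a_j\mu$ and $\mu b_j$. Let $\mathbf O$ consist of all other links. After $\mathbf O$ is deleted, only $\mu$ joins $a_j$ to $b_j$, while $\nu_j$ joins $a_j$ to $b_{j+1}$. Choosing one pair for each demand $(a_j,b_j)$ gives a butterfly with $\alpha=\mu$.

### 5.3 Sufficiency in Theorem 2

Assume condition 3. Fix a solution, a block end and a length function. By Lemma 1, it is enough to prove (2) for all the pairs.

Pairs with the same demand have the same distance, so their signals can be merged into one *message*. In this subsection the index $i$ therefore denotes a demand $(a_i,b_i)$, with message $X_i$. Number the demands so that $d_i$ is nondecreasing. Let $X_{<i}$ be the tuple of earlier messages *with the same receiver* $b_i$.

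Write $Z_\mu$ for the signal on relay $\mu$, and $S_{a\mu}$, $S_{\mu b}$ for the signals on links.

#### 5.3.1 Reduction to One Threshold

For an integer $\theta\ge1$, let $N(b,\theta)$ be the set of relays $\mu$ that feed $b$ with $\ell_{\mu b}<\theta$. Define
$$J_i(\theta)=\mathrm I\big[X_i;Z_{N(b_i,\theta)}\mid X_{<i}\big].$$
The messages for $b$ are determined by $Z_{N(b,\theta)}$ and the signals on the remaining links into $b$. The demands at $b$ with $d_i\ge\theta$ come last in the numbering, so the chain rule gives
$$\sum_{i:\,b_i=b,\ d_i\ge\theta}\mathrm H[X_i]\le\sum_{\mu:\,\ell_{\mu b}\ge\theta}\mathrm H[S_{\mu b}]+\sum_{i:\,b_i=b,\ d_i\ge\theta}J_i(\theta).$$
Summing over $b$ and $\theta$ yields
$$\sum_id_i\mathrm H[X_i]\le\sum_{\mu b}\ell_{\mu b}\mathrm H[S_{\mu b}]+\sum_i\sum_{\theta=1}^{d_i}J_i(\theta).\tag{3}$$

Now fix an integer $q\ge1$ and put $\theta_i=d_i+1-q$ for every demand. Call a relay *heavy* if $\ell_\mu\ge q$. Heavy relays are finite. A link $a\nu$ into a relay that is not heavy is *paid* if $\ell_{a\nu}+\ell_\nu\ge q$, and *open* otherwise. It will be shown that
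$$\sum_{i:\,\theta_i\ge1}J_i(\theta_i)\le\sum_{\mu\text{ heavy}}\mathrm H[Z_\mu]+\sum_{a\nu\text{ paid}}\mathrm H[S_{a\nu}].\tag{4}$$

As $q$ varies, each term $J_i(\theta)$ of (3) occurs once on the left of (4). A relay $\mu$ is heavy for $\ell_\mu$ values of $q$, and a link $a\nu$ is paid for $\ell_{a\nu}$ values. Thus (3) and (4) imply (2).

#### 5.3.2 Construction of the Shifts

Each receiver will be given shifted copies of the messages. The next lemma chooses the shifts so that different relays present the same copy to it.

A demand is *pinned at $\mu$* if $\mu$ is heavy and is the only relay joining it. Its return arc then lies on no triangle of $\Gamma_\mu$, and hence on no cycle. Consequently:

(P) If $i$ is pinned at $\mu$, the component of $b_i$ in $\Gamma_\mu$ strictly precedes that of $a_i$.

A transmitter-receiver couple $(a,b)$ is *live* in either of two cases:

- it is a demand that is not pinned;
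- it is joined by a heavy relay $\mu$ and by some other relay, and $a,b$ lie in the same component of $\Gamma_\mu$.

**Lemma 4.** There are integers $w_{ab}$ for the live couples, and integers $h_\mu(v)$ for the heavy relays $\mu$ and vertices $v$ of $\Gamma_\mu$, with the following properties.

(a) Let $(a,b)$ be joined by a heavy relay $\mu$ and by some other relay. If $(a,b)$ is live, then $a,b$ lie in the same component of $\Gamma_\mu$ and $h_\mu(a)-h_\mu(b)=w_{ab}$. If it is not live, the component of $a$ strictly precedes that of $b$.

(b) If a live couple $(a,b)$ is joined by $\nu$ and the link $a\nu$ is open, then $w_{ab}\le\ell_{\nu b}$.

(c) Every unpinned demand satisfies $w_i:=w_{a_ib_i}\ge\theta_i$.

*Proof.* Let $L$ be an integer exceeding all $d_i$ and all link lengths. Give weights $x_{a\nu}$ and $y_{\nu b}$ to the links as follows.

- If $\nu$ is heavy, put $x_{a\nu}=2L$ and $y_{\nu b}=0$.
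- Otherwise put $y_{\nu b}=\ell_{\nu b}$, and put $x_{a\nu}=L$ on paid links and $x_{a\nu}=0$ on open links.

The weight $x_{a\nu}+y_{\nu b}$ of a route is at most $2L$, with equality when $\nu$ is heavy. For an unpinned demand, let $w_i$ be the least weight of its routes. A route with an open first link has weight
$$\ell_{\nu b}\ge d_i-\ell_{a\nu}-\ell_\nu\ge d_i-(q-1)=\theta_i.$$
Any other route has weight at least $L\ge\theta_i$. This proves (c), and also (b) for demands.

*Two relays.* Let $\mu$ be heavy, let $\nu\ne\mu$, and let $\mathbf D_{\mu\nu}$ be the set of demands joined by both. There is an integer function $g=g_{\mu\nu}$ on the ends of these demands such that
$$g(a)\le x_{a\nu},\qquad g(b)\le y_{\nu b},\qquad g(a)+g(b)=w_{ab}\quad\text{for }(a,b)\in\mathbf D_{\mu\nu}.\tag{5}$$

To see this, start with $g(a)=x_{a\nu}$ and $g(b)=y_{\nu b}$. The equality can fail at $(a,b)$ only if a third relay $\rho$ gives that demand a route of smaller weight. If $\mathbf D_{\mu\nu}$ also contained demands $(a',b)$ and $(a,b')$ with $a'\ne a$ and $b'\ne b$, then
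$$a\to\rho\to b\to a'\to\nu\to b'\to a$$
would be a 6-cycle of $\Gamma_\mu$. So one end of $(a,b)$ belongs to no other demand in $\mathbf D_{\mu\nu}$. Lowering $g$ at that end repairs this equality and affects no other. This proves (5).

If $\nu$ is also heavy, (5) is symmetric in $\mu$ and $\nu$. In that case the same function is chosen for $g_{\mu\nu}$ and $g_{\nu\mu}$.

*One bypass digraph.* An arc inside a component of $\Gamma_\mu$ lies on a cycle, hence on a triangle $a\to\nu\to b\to a$ with $(a,b)\in\mathbf D_{\mu\nu}$. These arcs can therefore be labelled as follows: $a\to\nu$ by $g_{\mu\nu}(a)$, $\nu\to b$ by $g_{\mu\nu}(b)$, and $b\to a$ by $-w_{ab}$.

By (5) and condition 3, the labels sum to zero on every cycle, and so on every closed walk. On each component there is thus an integer function $h_\mu$ for which the label of $u\to v$ is $h_\mu(u)-h_\mu(v)$. This proves (a) for demands, since a demand with a second route lies on a triangle.

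*Other couples.* Let $(a,b)$ be live but not a demand, and let $\mu$ be a heavy relay that makes it live. Define $w_{ab}=h_\mu(a)-h_\mu(b)$.

Let $\nu$ be any other relay joining $a$ to $b$. The path $a\to\nu\to b$ lies inside a component of $\Gamma_\mu$, so both of its arcs lie on triangles. Hence $\mathbf D_{\mu\nu}$ contains demands $(a,b')$ and $(a',b)$, and
$$w_{ab}=g_{\mu\nu}(a)+g_{\mu\nu}(b)\le x_{a\nu}+y_{\nu b}.$$
This gives (b).

If $\nu$ is heavy, then $a\to\mu\to b\to a'\to\mu\to b'\to a$ is a closed walk in $\Gamma_\nu$. So $a,b$ lie in one component of $\Gamma_\nu$ too, and $h_\nu(a)-h_\nu(b)=g_{\nu\mu}(a)+g_{\nu\mu}(b)=w_{ab}$. This proves (a) for all live couples.

Finally, if the couple in (a) is not live, then $a$ reaches $b$ in $\Gamma_\mu$ and lies in a different component. ∎

#### 5.3.3 Copies of the Code

Take mutually independent copies $X_i^*$ and $X_i^s$, $s\in\mathbb Z$, of every message. The copies $X_i^s$ are called *numbered*. The tuple $X^*$ of starred copies will be conditioned upon.

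For a transmitter $a$, let $M_a^s$ be the following assignment of its messages: $X_i^s$ if $i$ is unpinned, and $X_i^*$ if $i$ is pinned. For a paid link $a\nu$, let $S_{a\nu}^s$ be its signal evaluated on $M_a^s$.

Let $\mu$ be heavy, and regard $Z_\mu$ as a function of the messages whose transmitters feed $\mu$. The *home* of such a message $i$ in $\Gamma_\mu$ is $b_i$ if $i$ is pinned at $\mu$, and $a_i$ otherwise. For each component $C$ of $\Gamma_\mu$ and each $s\in\mathbb Z$, define $Z_{\mu,C}^s$ by evaluating $Z_\mu$ on the following inputs.

| Home $v$ of message $i$ | Input |
|---|---|
| in a component before $C$ | $X_i^*$ |
| in $C$, with $i$ pinned at another relay | $X_i^*$ |
| in $C$, otherwise | $X_i^{s+h_\mu(v)}$ |
| in a component after $C$ | a fresh independent copy, used nowhere else |

The variables $S_{a\nu}^s$ and $Z_{\mu,C}^s$ are called the *units of index $s$*. They are conditionally independent given the starred and numbered copies.

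Let $\mathbf F_C$ and $\mathbf G_C$ be the sets of messages that receive starred and numbered inputs, respectively, in $Z_{\mu,C}^s$. Given $X^*$, the mutual information between this unit and the numbered copies is $\mathrm I[X_{\mathbf G_C};Z_\mu\mid X_{\mathbf F_C}]$. If $C$ precedes $C'$, then $\mathbf F_C\cup\mathbf G_C\subseteq\mathbf F_{C'}$. The chain rule therefore gives
$$\sum_C\mathrm I[X_{\mathbf G_C};Z_\mu\mid X_{\mathbf F_C}]\le\mathrm H[Z_\mu].\tag{6}$$

#### 5.3.4 The View of a Receiver

For a receiver $b$ and $s\in\mathbb Z$, let $C_\mu$ be the component of $b$ in $\Gamma_\mu$, for each heavy $\mu$ feeding $b$. Define an assignment $\tilde X$ of all the messages, one transmitter $a$ at a time.

1. If $(a,b)$ is live, use $M_a^{s+w_{ab}}$.
2. If exactly one relay $\mu$ joins $a$ to $b$, and $\mu$ is heavy, use the inputs that the messages of $a$ have in $Z_{\mu,C_\mu}^{s-h_\mu(b)}$.
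3. Otherwise use starred copies.

The first two cases are disjoint. Each message is replaced by one of its own independent copies, so $\tilde X$ has the same distribution as $X$.

**Lemma 5.** For each heavy $\mu$ feeding $b$, $\ Z_\mu(\tilde X)=Z_{\mu,C_\mu}^{s-h_\mu(b)}$.

*Proof.* Compare the inputs from a transmitter $a$ that feeds $\mu$. If no other relay joins $a$ to $b$, they agree by rule 2. Otherwise Lemma 4(a) applies.

If $(a,b)$ is not live, the component of $a$ precedes $C_\mu$. By (P), so does the home of every message of $a$. Both sides then use starred copies.

If $(a,b)$ is live, then $a\in C_\mu$. In the unit, the unpinned messages of $a$ have index $s-h_\mu(b)+h_\mu(a)=s+w_{ab}$. Messages pinned at another relay are starred by the second row of the table. Messages pinned at $\mu$ are starred by (P) and the first row. These inputs form $M_a^{s+w_{ab}}$. ∎

For a demand $i$ with receiver $b$, the copy $\tilde X_i$ is numbered. It equals
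$$\xi(i,s):=\begin{cases}X_i^{s+w_i}&\text{if $i$ is unpinned},\\ X_i^{s}&\text{if $i$ is pinned}.\end{cases}$$
Every numbered copy is $\xi(i,s)$ for exactly one $(i,s)$. Give it the *rank* $s+\theta_i$. Order the numbered copies by rank, breaking ties by the index $i$.

**Lemma 6.** Let $b_i=b$ and $\theta_i\ge1$. Then $\tilde X_{<i}$ and $Z_{N(b,\theta_i)}(\tilde X)$ are functions of $X^*$, the units, and the numbered copies that precede $\xi(i,s)$.

*Proof.* The entries of $\tilde X_{<i}$ are copies $\xi(j,s)$ with $j<i$. They precede $\xi(i,s)$ because $\theta_j\le\theta_i$. Heavy relays are covered by Lemma 5.

Let $\nu\in N(b,\theta_i)$ be a relay that is not heavy, and let $a$ feed it. Rule 2 does not apply to $a$. If $(a,b)$ is not live, the input from $a$ is a function of $X^*$.

If $(a,b)$ is live, put $r=s+w_{ab}$. When the link $a\nu$ is paid, its signal is the unit $S_{a\nu}^r$. When it is open, its signal is a function of $M_a^r$. A numbered entry of $M_a^r$ has the form $X_j^r=\xi(j,r-w_j)$ with $j$ unpinned. By Lemma 4(c) and (b), its rank is
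$$r-w_j+\theta_j\ \le\ r\ \le\ s+\ell_{\nu b}\ <\ s+\theta_i.$$
So it precedes $\xi(i,s)$. ∎

#### 5.3.5 Completion of the Proof

Let $s$ range over $[1:T]$. The units needed in Lemma 6 have indices in $[1-\kappa:T+\kappa]$, for a constant $\kappa$ independent of $T$. Let $\mathcal U$ be the tuple of all units with such indices. Let $\mathcal X$ be the finite tuple of numbered copies that occur in these units or in the assignments $\tilde X$.

For $\xi=\xi(i,s)$ with $\theta_i\ge1$, let $\mathcal X_{\prec\xi}$ be the part of $\mathcal X$ preceding $\xi$. The copy $\xi$ is independent of $(X^*,\mathcal X_{\prec\xi})$. Since $\tilde X$ is distributed as $X$, Lemma 6 gives
$$J_i(\theta_i)=\mathrm I\big[\xi;Z_{N(b_i,\theta_i)}(\tilde X),\tilde X_{<i}\big]\le\mathrm I[\xi;\mathcal U\mid X^*,\mathcal X_{\prec\xi}].$$
The copies $\xi(i,s)$ are distinct. Summing and using the chain rule, then (1) and (6), gives
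$$T\sum_{i:\,\theta_i\ge1}J_i(\theta_i)\le\mathrm I[\mathcal X;\mathcal U\mid X^*]\le(T+2\kappa)\Big(\sum_{\mu\text{ heavy}}\mathrm H[Z_\mu]+\sum_{a\nu\text{ paid}}\mathrm H[S_{a\nu}]\Big).$$
Dividing by $T$ and letting $T\to\infty$ proves (4), and with it Theorem 2. ∎

## 6 Examples

### 6.1 Butterfly and Grail Networks

Take two demands $(a_1,b_1)$ and $(a_2,b_2)$ on four distinct vertices. Add $p$ finite relays, each fed by both transmitters and feeding both receivers.

For $p\ge3$, the bypass digraphs have 6-cycles and the structure is not routable. For $p=2$ it is routable by Theorem 2, although neither relay screens either pair from the other.

The grail [12] shows that Theorem 2 does not extend to three hops. Keep the two demands, and take finite relays $\mu,\nu$ with links
$$a_1\mu,\quad a_2\mu,\quad a_1\nu,\quad \mu\nu,\quad \mu b_1,\quad \nu b_1,\quad \nu b_2.$$
Unit rates are achievable with unit capacities: $\mu$ carries $X_1\oplus X_2$ and $\nu$ carries $X_2$. A flow would need $R_1+2R_2\le c_\mu+c_\nu$, so the structure is not routable.

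Nevertheless it contains no butterfly. The arc $\alpha$ would have to be $\mu$, $\nu$ or the link between them. The first two are excluded because $a_2$ reaches $b_1$ only through $\mu$, and $a_1$ reaches $b_2$ only through $\nu$. In the third case both $a_1\mu$ and $\mu b_1$ must be kept, and they give a 1-path that avoids $\alpha$.

### 6.2 An Example Beyond Edge-Cut Bounds

Consider the two-hop structure with the following relays.

| Relay | Type | Fed by | Feeds |
|---|---|---|---|
| $\mu_0$ | infinite | $a_1,a_2$ | $b_1,b_2$ |
| $\mu_1$ | finite | $a_1,a_3$ | $b_2,b_3$ |
| $\mu_2$ | finite | $a_2,a_3$ | $b_1,b_3$ |

Pairs $1,2,3,4$ have demands $(a_1,b_1)$, $(a_1,b_2)$, $(a_2,b_1)$, $(a_3,b_3)$. The shared arcs are $\beta=a_1\mu_0$, $\gamma=\mu_0b_1$, $\mu_1$ and $\mu_2$. The respective lists $(1,2)$, $(3,1)$, $(2,4)$ and $(3,4)$ satisfy Def. 4. The structure is therefore routable by Theorem 1.

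It is not downward dominated under any numbering. The sets $\{\beta\}$, $\{\beta,\mu_1\}$, $\{\gamma,\mu_2\}$ and $\{\mu_1,\mu_2\}$ are minimal cuts for pairs $1,2,3,4$ respectively. Each is used by another pair that can also be routed around it. So whichever pair is numbered last violates property 2 of Def. 5, and Lemma 3 applies.

Now give capacity 1 to the four shared arcs and capacity 4 to the other finite arcs, and let all rates be 1. Pair 1 is disconnected by $\beta$ or by $\gamma$. Pairs 2, 3 and 4 are disconnected by $\{\beta,\mu_1\}$, $\{\gamma,\mu_2\}$ and $\{\mu_1,\mu_2\}$ respectively. Every arc set thus has capacity at least the total rate that it disconnects, so no edge-cut bound is violated.

However, a flow would put a total load of 5 on the four shared arcs. These rates are therefore not routable, and by Theorem 1 they are not achievable.

## 7 Conclusion

Downward dominance has been replaced by a strictly weaker sufficient condition for possibly cyclic $n$-pairs networks. Structural routability has also been characterised, for every $n$, on two-hop networks with finite links and on networks with one path per pair. In both classes it is equivalent to the absence of a generalised butterfly.

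Deeper networks with several paths per pair have further obstructions, as the grail shows. They are not characterised here.
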